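# A Short Proof of Stability in Combined Heat and Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local stability theorem of Qin and Lestas for a lossless power network coupled through heat pumps to a district heating system, with first-order generation control. The theorem says that solutions starting near an equilibrium whose line angles are smaller than $\pi/2$ in magnitude converge to an equilibrium. One eigenvector calculation covers both heat pump schemes and shows that these solutions have finite length. No nonlinear energy function or invariance principle is needed, and the convergence obtained is exponential. The gain in the converter-linked scheme is taken to be nonnegative, and an example shows that the theorem can fail otherwise.

## I. Introduction

Heat pumps allow a power grid to draw on the thermal inertia of a district heating system. Qin and Lestas [1] proposed two ways of using them for primary frequency control, with the other heat sources regulated by the average temperature of the heating network. Their main result [1, Theorem 5] is that, under either scheme, solutions starting near a secure equilibrium converge to an equilibrium.

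There are three obstacles to proving this. If the grid has a cycle, its equilibria are not isolated and the Jacobian is singular, so the ordinary linearization theorem does not apply. The controllers see only the average temperature, whereas every temperature must converge. Finally, the coupling is one-way in the first scheme and two-way in the second.

Proofs are omitted in [1]. The extended version [2] proves the theorem by Lyapunov arguments, in a separate appendix for each scheme. (Our comparison rests on the account in [2, Section IV]; we have not examined those appendices.) Storage functions and LaSalle's principle are the established tools in this area, used in [3] for the power network alone and in [4] for a related heat and power model. On that route one constructs a nonlinear energy function, identifies the invariant set on which it is stationary, and passes from convergence to a set to convergence to a point. For the present model, the individual temperatures must be recovered as well.

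In this paper these steps are replaced by two observations. First, the vector field takes all its values in the range of its Jacobian at the equilibrium. Second, one power balance shows that the Jacobian is stable on this range, for both schemes and for the full state. The velocity of a nearby solution therefore decays exponentially, and the theorem follows by integration.

The ingredients are classical. Estimating the velocity instead of the state is Krasovskii's method; see [5]. Lemma 7 below is an elementary special case of the principle of linearized stability for non-isolated equilibria [6], and we prove it directly. Taking the real part of a complex power balance is the positive-real argument of circuit theory, and related spectral arguments for swing equations appear in [7]. The contribution here is the two observations above, which make these tools sufficient.

Sections II and III fix the notation and the model. Section IV states the stability theorem, Section V records the power sharing properties of the limit, and Section VI concludes. The proofs are in the Appendix, whose parts A and B contain the whole stability argument.

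## II. Preliminaries

We write $\mathbf 1$ for a vector of ones, $col(x,y)$ for stacked vectors, $v^H$ for the conjugate transpose and $|\cdot|$ for the Euclidean norm. A linear map is *Hurwitz* if all its complex eigenvalues have negative real part.

The power network is an arbitrarily oriented graph $(N_e,E_e)$. Its incidence matrix $R$ is defined by $(R^T\omega)_{ij}=\omega_i-\omega_j$, so $\mathbf 1^TR=0$. Generators are at the buses in $N_e^G$, and there is one heat pump at each bus in $H_e$.

The heating network is a connected directed graph $(N_h,E_h)$. Edge $j$ carries a constant mass flow $q_j>0$ from node $s(j)$ to node $t(j)$, and mass is conserved at every node. Conventional heat sources are on the edges in $E_h^G$. Powers and gains are set to zero wherever the corresponding device is absent.

## III. Model Formulation

This section restates the model of [1] in vector notation.

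### A. Electric power system

The line angles $\eta$, line flows $p$ and frequency deviations $\omega$ satisfy

$$\dot\eta=R^T\omega,\qquad p_{ij}=B_{ij}\sin\eta_{ij}-p_{ij}^{\rm nom},\tag{1a}$$

$$M_j\dot\omega_j=-p_j^L-p_j^P+p_j^G-D_j\omega_j-(Rp)_j,\qquad j\in N_s.\tag{1b}$$

Here $B_{ij},M_j,D_j>0$, the load $p^L$ is constant, $p^G$ is the generation and $p^P$ is the heat pump consumption. The set $N_s\supseteq N_e^G$ of swing buses is specified in part D.

### B. Heating system

The vector $T$ of edge and node temperatures satisfies

$$V\dot T=-A_hT+col(h^G+h^P-h^L,\mathbf 0).\tag{2}$$

The diagonal matrix $V$ contains the positive volumes. The vectors $h^G$, $h^P$ and $h^L$ are the conventional heat supply, the heat pump supply and the constant heat load. For an edge $j$ and a node $k$,

$$(A_hT)_j=q_j(T_j-T_{s(j)}),\qquad (A_hT)_k=\sum_{j:\,t(j)=k}q_j(T_k-T_j).$$

We use only two known properties of this matrix [8]. For complex $T$,

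$$\mathbf 1^TA_h=0,\qquad \operatorname{Re}(T^HA_hT)>0\ \text{ unless $T$ is a multiple of }\mathbf 1.\tag{3}$$

Both follow from conservation of mass, which gives $\mathbf 1^TA_hT=\sum_jq_j(T_{t(j)}-T_{s(j)})=0$ and

$$2\operatorname{Re}(T^HA_hT)=\sum_jq_j\big(|T_j-T_{s(j)}|^2+|T_{t(j)}-T_j|^2\big).$$

### C. Generation control

Let $\mathcal V=\mathbf 1^TV\mathbf 1$, and let $\bar T=\mathbf 1^TVT/\mathcal V$ be the average temperature. The sources obey

$$\dot p_j^G=-p_j^G-\tilde Q_{e,jj}\,\omega_j\quad(j\in N_e^G),\qquad \dot h_j^G=-h_j^G-\tilde Q_{h,jj}\,\bar T\quad(j\in E_h^G).\tag{4}$$

The gains are the reciprocals of positive cost coefficients $Q_{e,jj}$ and $Q_{h,jj}$.

### D. Heat pump

Pump $k$ links a bus $i_k$ to its own heat edge $j_k$, with coefficient of performance $C_o>0$:

$$h^P_{j_k}=C_o\,p^P_{i_k},\qquad\text{so that}\qquad \mathbf 1^Th^P=C_o\mathbf 1^Tp^P.\tag{5}$$

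- **Mode 1** (frequency dependent load). Here $N_s=N_e$ and, with $a_j>0$,
$$p_j^P=a_j\omega_j,\qquad j\in H_e.\tag{6}$$
- **Mode 2** (converter-linked load). The pumps occupy separate converter buses, so $N_s=N_e\setminus H_e$. With $m\ge0$,
$$p_j^P=-(Rp)_j,\qquad\omega_j=m\bar T,\qquad j\in H_e.\tag{7}$$

In either mode, substituting the algebraic relations gives a smooth differential equation $\dot x=F(x)$ for the state $x=(\eta,(\omega_j)_{j\in N_s},p^G,T,h^G)$.

**Remark 1.** The sign of $m$ is left implicit in [1], where $m/C_o$ serves as a cost weight. Appendix D shows that the theorem can fail for $m<0$.

## IV. Stability of the Combined Network

We impose the same security constraint as [1].

**Assumption 2.** The point $x^*$ is an equilibrium with $|\eta_{ij}^*|<\pi/2$ for every $(i,j)\in E_e$.

**Theorem 3 (Stability).** Consider (1)–(5) together with either (6), or (7) with $m\ge 0$. Let $x^*$ satisfy Assumption 2. Then $x^*$ has an open neighbourhood $U$ such that every solution starting in $U$ exists for all $t\ge0$ and converges to an equilibrium $x_\infty$. Moreover, there are $c,\alpha>0$, independent of $x(0)\in U$, such that

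$$|x(t)-x_\infty|\le c\,e^{-\alpha t}\,|x(0)-x^*|.\tag{8}$$

The convergence assertion is [1, Theorem 5]. Estimate (8) is additional, and it also implies that $x^*$ is Lyapunov stable. The proof is in Appendices A and B.

**Remark 4.** The power network may have cycles or be disconnected, and the numbers of generators, pumps and conventional heat sources are arbitrary. Time constants $\tau_j>0$ can be included in (4), as in [2], by replacing $1+\lambda$ with $1+\tau_j\lambda$ in the proof.

**Remark 5.** The result for general passive generation dynamics [1, Corollary 9] is a separate statement. It allows nondifferentiable dynamics and is not treated here.

## V. Power Sharing in the Combined Network

For completeness we record the optimality properties from [1, Proposition 6 and Theorem 7], which apply in particular to the limit $x_\infty$. Put $p_j^U=D_j\omega_j$ for $j\in N_s$, and define

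$$c_e=\tfrac12\sum_{j\in N_e^G}Q_{e,jj}(p_j^G)^2+\tfrac12\sum_{j\in N_s}\frac{(p_j^U)^2}{D_j},\qquad c_p=\tfrac12\sum_{j\in H_e}\frac{(p_j^P)^2}{a_j},\qquad c_h=\tfrac12\sum_{j\in E_h^G}Q_{h,jj}(h_j^G)^2.$$

The balance constraints are

$$\mathbf 1^T(p^G-p^U-p^P)=\mathbf 1^Tp^L,\tag{9a}$$

$$\mathbf 1^Th^G+C_o\mathbf 1^Tp^P=\mathbf 1^Th^L.\tag{9b}$$

**Proposition 6 (Optimality).** Suppose that the power network is connected and contains a heat pump. Then the following hold at every equilibrium.

- In Mode 1, $(p^G,p^U,p^P)$ minimizes $c_e+c_p$ subject to (9a). With this $p^P$ fixed, $h^G$ minimizes $c_h$ subject to (9b).
- In Mode 2 with $m\ge0$, $(p^G,p^U,p^P,h^G)$ minimizes $c_e+(m/C_o)c_h$ subject to (9a) and (9b).

Appendix C gives the usual first-order verification, for which no novelty is claimed.

## VI. Conclusion

Near a secure equilibrium of the model in Section III, the velocity lies in a fixed subspace on which the linearized dynamics are stable. This proves the stability theorem of [1] for both heat pump modes at once, with an exponential rate of convergence.

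## Appendix

### A. A convergence lemma

**Lemma 7.** Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $F(x^*)=0$. Put $J=F'(x^*)$ and $S=\operatorname{im}J$. If $F$ takes its values in $S$ and $J|_S$ is Hurwitz, then the conclusions of Theorem 3 hold for $\dot x=F(x)$.

*Proof.* The inner product $\langle u,v\rangle=\int_0^\infty(e^{tJ}u)^Te^{tJ}v\,dt$ on $S$ satisfies $2\langle v,Jv\rangle=-|v|^2$. Extend it to an inner product on $\mathbb R^n$, with norm $\|\cdot\|$. By continuity of $F'$, there are $r,\alpha>0$ with

$$\langle v,F'(x)v\rangle\le-\alpha\|v\|^2\qquad\text{for }v\in S,\ \|x-x^*\|\le r.$$

Along a solution, $\dot x\in S$ and $\ddot x=F'(x)\dot x$. Hence, as long as the solution remains in this ball,

$$\|\dot x(t)\|\le e^{-\alpha t}\|F(x(0))\|.\tag{10}$$

Let $U=\{x:\|x-x^*\|+\|F(x)\|/\alpha<r\}$, an open neighbourhood of $x^*$. By (10), a solution starting in $U$ travels a distance of at most $\|F(x(0))\|/\alpha$, which is too short to reach the boundary of the ball. It therefore exists for all $t\ge0$ and has finite length. So it has a limit $x_\infty$, and $F(x_\infty)=\lim\dot x(t)=0$. Integrating (10) over $[t,\infty)$ gives (8), since $F$ is Lipschitz on the ball and vanishes at $x^*$. ∎

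### B. Proof of Theorem 3

We check the two hypotheses of Lemma 7.

**The values of $F$ lie in $\operatorname{im}J$.** Let $\varphi(x)$ be $x$ with each $\eta_{ij}$ replaced by $\sin\eta_{ij}$. The model is affine in $\varphi(x)$, so $F(x)=A(\varphi(x)-\varphi(x^*))$ for a constant matrix $A$. Thus $J=A\varphi'(x^*)$. The diagonal matrix $\varphi'(x^*)$ is invertible because $\cos\eta_{ij}^*>0$. Hence $F(x)\in\operatorname{im}A=\operatorname{im}J$.

**$J$ is Hurwitz on $\operatorname{im}J$.** Let $u,v$ be complex vectors with

$$v=Ju,\qquad Jv=\lambda v,\qquad\operatorname{Re}\lambda\ge0.$$

We must show that $v=0$. The linearized model is obtained by dropping the constant loads and replacing $p$ with $W\eta$, where $W=diag(B_{ij}\cos\eta_{ij}^*)$ is positive definite. From now on $\eta,\omega,T,p^P$, and so on, denote the variables of this linear model at the state $v$.

Equation (4) gives

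$$p_j^G=-\frac{\tilde Q_{e,jj}}{1+\lambda}\,\omega_j,\qquad h_j^G=-\frac{\tilde Q_{h,jj}}{1+\lambda}\,\bar T.\tag{11}$$

Substitute this into (1) and into the sum of the rows of (2). Using (3), (5) and, in Mode 2, (7), we obtain

$$\lambda\eta=R^T\omega,\qquad Y\omega+RW\eta+p^P=0,\tag{12a}$$

$$y_h\bar T=C_o\mathbf 1^Tp^P.\tag{12b}$$

Here $Y=diag(y_j)$, with $y_j=0$ at converter buses, and

$$y_j=\lambda M_j+D_j+\frac{\tilde Q_{e,jj}}{1+\lambda}\quad(j\in N_s),\qquad y_h=\lambda\mathcal V+\sum_{j\in E_h^G}\frac{\tilde Q_{h,jj}}{1+\lambda}.$$

Since $\operatorname{Re}\frac1{1+\lambda}>0$, we have $\operatorname{Re}y_j>0$ on $N_s$ and $\operatorname{Re}y_h\ge0$.

*Step 1: frequencies.* Multiply the second equation of (12a) by $\omega^H$, use the first, and take real parts:

$$\sum_{j\in N_s}(\operatorname{Re}y_j)|\omega_j|^2+(\operatorname{Re}\lambda)\,\eta^HW\eta+\operatorname{Re}(\omega^Hp^P)=0.$$

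The product $\omega^Hp^P$ equals $\sum_{j\in H_e}a_j|\omega_j|^2$ in Mode 1. By (7) and (12b), it equals $(m/C_o)\,y_h|\bar T|^2$ in Mode 2. All three terms are therefore nonnegative, so $\omega_j=0$ on $N_s$. It follows that $p^G=0$ and $Y\omega=0$, and hence

$$p^P=-RW\eta,\qquad\mathbf 1^Tp^P=0.$$

*Step 2: angles.* Since $v=Ju$, we have $\eta=R^T\theta$, where $\theta$ is the vector of bus frequencies at the state $u$. Thus

$$\eta^HW\eta=\theta^HRW\eta=-\theta^Hp^P.$$

In Mode 1 this vanishes because $p_j^P=a_j\omega_j=0$. In Mode 2 it vanishes because $\theta$ is constant on $H_e$, by (7), and $\mathbf 1^Tp^P=0$. So $\eta=0$, and then $p^P=0$ and $h^P=0$.

*Step 3: temperatures.* By (12b), $y_h\bar T=0$. Hence $\bar T=0$, except possibly when $y_h=0$, which is treated below. Then $h^G=0$ by (11), and (2) reduces to $A_hT=-\lambda VT$. This gives $\operatorname{Re}(T^HA_hT)\le0$, so $T$ is a multiple of $\mathbf 1$ by (3). Its average is zero, so $T=0$ and $v=0$.

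*The case $y_h=0$.* This occurs only if there is no conventional heat source and $\lambda=0$. We show that $\bar T=0$ still holds. Mark the variables at the state $u$ with a subscript. By Steps 1 and 2, the electrical components of $Ju=v$ vanish, so $(\eta_u,\theta,p_u^P)$ satisfies (12a). Summing the rows of (2) at $u$ gives

$$\mathcal V\bar T=C_o\mathbf 1^Tp_u^P.$$

In Mode 1, and in Mode 2 with $m=0$, we have $\theta^Hp_u^P\ge0$. Step 1 then applies to $u$ and gives $\mathbf 1^Tp_u^P=0$. In Mode 2 with $m>0$, multiply $Y\theta+RW\eta_u+p_u^P=0$ by $\omega^H$. Since $\omega^HY=0$ and $\omega^HR=0$, we get $0=\omega^Hp_u^P=(m\mathcal V/C_o)|\bar T|^2$. In each case $\bar T=0$.

Both hypotheses of Lemma 7 hold, and the theorem follows. ∎

### C. Proof of Proposition 6

At an equilibrium, connectedness gives $\omega=\omega_0\mathbf 1$. Summing the bus equations and the rows of (2) gives (9). By (4), the first variations of $c_e$ along (9a) and of $c_h$ along (9b) are

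$$\delta c_e=-\omega_0\mathbf 1^T(\delta p^G-\delta p^U)=-\omega_0\mathbf 1^T\delta p^P,\qquad\delta c_h=-\bar T\,\mathbf 1^T\delta h^G=C_o\bar T\,\mathbf 1^T\delta p^P.$$

In Mode 1 we have $\delta c_p=\omega_0\mathbf 1^T\delta p^P$, and in Mode 2 we have $\omega_0=m\bar T$. Each stated objective is therefore stationary on its affine feasible set. Being convex, it is minimized there. ∎

### D. The sign of $m$

In Mode 2, join a generator bus 1 to a converter bus 2 by a line with $B_{12}=100$. Take a heating network with one pump, one conventional source and $\mathcal V=3$. Set the loads and the nominal flow to zero, set $M_1$, $D_1$, $C_o$ and both gains in (4) to one, and let $m=-1$.

At an equilibrium, $\omega_1=-\bar T$ and $-2\omega_1=p_{12}=\bar T$. The equilibria are therefore the points with $\eta\in\pi\mathbb Z$ and all other states zero. The origin satisfies Assumption 2.

At every equilibrium $W=\pm100$. The function

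$$g(\lambda)=\frac\lambda W+\frac1{y_1(\lambda)}-\frac1{y_h(\lambda)}$$

has $g(0)=-\frac12$ and $g(2)=\frac{27}{190}\pm\frac1{50}>0$, so it has a root $\lambda>0$. This root is an eigenvalue of the Jacobian. Indeed, the values $\eta=1$, $\omega_1=-W/y_1$, $p_2^P=W$ and $\bar T=W/y_h$ solve (12). The remaining components are given by (11) and by $T=(\lambda V+A_h)^{-1}col(h^G+h^P,\mathbf 0)$, whose average is $\bar T$ by (12b).

By the centre-stable manifold theorem [9, Theorem III.7], the initial states attracted to an equilibrium with an eigenvalue of positive real part form a null set. There are countably many equilibria, so almost every solution converges to none of them.

## References

[1] X. Qin and I. Lestas, "Frequency control and power sharing in combined heat and power networks," arXiv:2502.03990, 2025.

[2] X. Qin and I. Lestas, "Frequency control and optimal power sharing in combined power and heating networks with heat pumps," arXiv:2509.24051, 2025.

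[3] A. Kasis, E. Devane, and I. Lestas, "Primary frequency regulation with load-side participation: stability and optimality," arXiv:1602.02800, 2016.

[4] X. Yi and I. Lestas, "A mixed $H_\infty$–passivity approach for leveraging heat-pump-connected district heating systems as frequency support in electric power systems," arXiv:2610.40955, 2026.

[5] S. Coogan and M. Arcak, "A note on norm-based Lyapunov functions via contraction analysis," arXiv:1308.0586, 2013.

[6] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," arXiv:0807.1539, 2008.

[7] A. Gholami and X. A. Sun, "The impact of damping in second-order dynamical systems with applications to power grid stability," arXiv:2010.06662, 2020.

[8] J. E. Machado, M. Cucuzzella, and J. M. A. Scherpen, "Modeling and passivity properties of multi-producer district heating systems," *Automatica*, vol. 142, 110397, 2022.

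[9] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
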